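\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{asp}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\bJ}{\mathbf{J}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Analysis of Gradient Play beyond Kernel Regime:\\
How Much Feature Learning Does a Game Tolerate?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Adversarial training, co-distillation and multi-agent learning train several
networks at once, each by gradient descent on its own loss. Convergence is
known for special parametrizations, for very wide networks and for
preconditioned algorithms. It has remained open which games plain gradient play
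solves regardless of the architectures. We answer this question for smooth
nonlinear games with any number of learners. With frozen tangent kernels,
Rosen's weighted monotonicity is both sufficient and, up to its boundary,
necessary. When each kernel may move within a factor $1\pm\delta$ of an
arbitrary reference kernel, every weighted strongly monotone game has an exact
tolerance $\delta^*$, given by a linear matrix inequality in two weights per
learner. Below $\delta^*$, training converges exponentially for every dataset,
architecture and initialization. Above it, there are smooth invertible
architectures for which training has an attracting limit cycle. The tolerance
equals one exactly when every group of mutually dependent learners plays a
weighted potential game. The proofs develop the frequency-domain analysis of
coupled Gram matrices that Panahi et al.\ introduced for knowledge transfer.
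\end{abstract}

\section{Introduction}
Many training procedures have no single objective. Each of several networks
descends its own loss and treats the outputs of the others as given. The losses
are usually simple functions of the outputs, and the difficulty lies in the maps
from parameters to outputs. Such problems are called \emph{hidden games}
\cite{VFP21,Sakos23}. Since losses are reused across architectures, one would
like to tell from the losses alone whether training will converge.

Existing results give sufficient conditions. In \cite{VFP21}, gradient
descent-ascent is shown to converge in hidden strictly convex-concave games when
each output coordinate has its own parameters. General parametrizations are
treated in \cite{Mlad22,Sakos23} by changing the algorithm, with a
preconditioner that cancels the tangent kernel. In \cite{PV25}, convergence is
proved for two-player zero-sum games between sufficiently wide networks. Local
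stability under all learning rates, or all constant block-diagonal
preconditioners, is studied in \cite{Chasnov20,SoMa25,Mahesh26} and, in matrix
theory, under the name of $H(\alpha)$-stability \cite{HM98,Kushel19}. These
works leave open which games are safe for plain gradient play under general
architectures, and how far the kernels may move before convergence is lost.

Our point of departure is the study of knowledge transfer by Panahi et al.\
\cite{Panahi20}. There, each hidden unit of a student has its own Gram matrix,
and the units interact through a fixed coupling. The resulting system matrix is
asymmetric. It is analyzed through the poles of a Laplace transform, and the
motion of the Gram matrices is then treated as a perturbation of the whole
trajectory. We replace the units by entire networks and the coupling by an
arbitrary game. The frequency domain then separates the game from the
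architectures: the only effect of a moving kernel that matters is a bounded
phase shift.

{\bf Contributions}: We characterize convergence of gradient play over all
architectures with a given amount of kernel motion. Our results are the
following.\\
i) For frozen kernels, Theorem~\ref{thm:frozen} shows that Rosen's condition
\cite{Rosen65} cannot be weakened.\\
ii) Our main result, Theorem~\ref{thm:drift}, gives the exact kernel motion that
each game tolerates. The threshold is global, holds for nonlinear losses, and
does not depend on the conditioning of the kernels.\\
iii) Above the threshold, we construct fixed smooth architectures that fail on
an open set of initializations.\\
iv) Theorem~\ref{thm:potential} shows that a weighted strongly monotone game is
safe for all well-conditioned architectures exactly when it is a hierarchy of
weighted potential games \cite{MS96}.\\
v) We compute the threshold for min-max training and for networks of students
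that distill from each other.

\section{Problem Formulation}
There are $m$ learners. On one sample, learner $k$ outputs $u_k\in\R^{d_k}$, and
$u=(u_1,\dots,u_m)\in\R^d$. Given a label $y\in\R^d$, its loss is
$\ell_k(u)-\ip{y_k}{u_k}$. Labels enter the square loss and the cross-entropy in
this linear way. The \emph{game} is the tuple $(\ell_k)$. We write
\[
F_k(u)=\nabla_{u_k}\ell_k(u),\qquad J(u)=DF(u)=\big(J_{kl}(u)\big)_{k,l},
\]
and assume that each $\ell_k$ is $C^2$ and that $\|J(u)\|\le L$ for all $u$.

A dataset has $n$ samples with labels $y(1),\dots,y(n)$. An \emph{architecture}
for learner $k$ is a $C^2$ map $\Phi_k$ from a Euclidean parameter space to
$\R^{nd_k}$. It returns the outputs $f_k=\Phi_k(\theta_k)$ on all samples. Let
$f(j)\in\R^d$ be the joint output on sample $j$, and let
$G_k(f)=\big(F_k(f(j))-y_k(j)\big)_{j\le n}$. In \emph{gradient play}, each
learner follows the gradient flow of its own total loss:
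\begin{equation}\label{eq:play}
\dot\theta_k=-D\Phi_k(\theta_k)^TG_k(f),
\qquad\text{so that}\qquad
\dot f_k=-H_k(\theta_k)\,G_k(f).
\end{equation}
Here $H_k=D\Phi_kD\Phi_k^T$ is the tangent kernel \cite{JGH18}. Individual
learning rates are absorbed by rescaling $\theta_k$. An \emph{equilibrium} is an
output $f^*$ with $G(f^*)=0$.

An architecture has \emph{drift} at most $\delta\in[0,1)$ if, for some reference
kernel $H_k^0\succ0$,
\begin{equation}\label{eq:drift}
(1-\delta)H^0_k\preceq H_k(\theta_k)\preceq(1+\delta)H^0_k
\qquad\text{for all }\theta_k .
\end{equation}
The reference kernels are arbitrary and may differ between learners. Drift $0$
is the kernel regime. An architecture has drift less than $1$ exactly when the
eigenvalues of its kernel are bounded away from $0$ and $\infty$, as assumed in
\cite{Sakos23}. We call such architectures \emph{well conditioned}.

The game is \emph{$\delta$-learnable} if, for every dataset and all
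architectures of drift at most $\delta$, there is a unique equilibrium $f^*$ and
there are $K,\gamma>0$ such that every solution of \eqref{eq:play} satisfies
\begin{equation}\label{eq:exp}
|f(t)-f^*|\le Ke^{-\gamma t}|f(0)-f^*| .
\end{equation}
We ask three questions.
\emph{i. Which games are learnable with frozen kernels?}
\emph{ii. How much drift does a game tolerate?}
\emph{iii. Which games tolerate any drift?}

\section{Main Results on Dynamics}
\subsection{Two Numbers Attached to a Game}
For weights $p\in\R^m$, let $P=\diag(p_kI_{d_k})$, and define $Q$ from $q$ in
the same way. The \emph{monotonicity margin} is
\[
\mu^*=\sup\big\{\mu\in\R:\ \text{for some }p>0,\ \
\ip{a}{PJ(u)a}\ge\mu\ip{a}{Pa}\ \text{ for all }u,a\in\R^d\big\}.
\]
Thus $\mu^*>0$ says that $PF$ is strongly monotone for some positive weights.
This is the uniform version of Rosen's condition.

{\bf Definitions}: For $u\in\R^d$ and a complex vector $x\in\C^d$, put
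\[
\zeta_k(u,x)=x_k^*\,(J(u)x)_k\in\C .
\]
For $\alpha\in(0,\pi/2)$, an \emph{$\alpha$-certificate} is a pair of positive
weight vectors $p,q$ with $q_k\ge p_k\tan\alpha$ for all $k$, such that for some
$c>0$,
\begin{equation}\label{eq:cert}
\sum_k\big(p_k\re\zeta_k(u,x)+q_k\im\zeta_k(u,x)\big)\ge c|x|^2
\qquad\text{for all }u,x .
\end{equation}
Equivalently, $(PJ+J^TP)-i(QJ-J^TQ)\succeq 2cI$ at every $u$. For a game with
$\mu^*>0$, the \emph{drift tolerance} is
\[
\delta^*=\sup\{\sin\alpha:\ \text{an $\alpha$-certificate exists}\}.
\]
Since $J$ is bounded, $\delta^*\in(0,1]$. For quadratic losses $J$ is constant,
and $\delta^*$ is found by bisection over a semidefinite feasibility problem in
the $2m$ weights.

\subsection{Which games are learnable with frozen kernels?}
\begin{theorem}\label{thm:frozen}
(a) If $\mu^*>0$, the game is $0$-learnable.

(b) If $\mu^*<0$, there are a dataset with at most $m+1$ samples and linear
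architectures with positive definite kernels for which some equilibrium is
linearly unstable. Hence the game is not $\delta$-learnable for any $\delta$.
\end{theorem}
Part (a) is Rosen's argument. Part (b) shows that there is no loss, apart from
the boundary $\mu^*=0$, in assuming $\mu^*>0$ from now on.

\subsection{How much drift does a game tolerate?}
\begin{theorem}\label{thm:drift}
Suppose that $\mu^*>0$.

(a) If $\delta<\delta^*$, the game is $\delta$-learnable. The constants in
\eqref{eq:exp} depend only on the game, on $\delta$ and on the reference
kernels.

(b) If $\delta^*<\delta<1$, there are a dataset with at most $2(m+1)^2$ samples
and architectures of drift at most $\delta$ with the following property. For a
nonempty open set of initializations, the outputs of a group of learners
approach a nonconstant periodic orbit. Each architecture is a $C^\infty$
diffeomorphism of $\R^{nd_k}$ that is affine outside a compact set.
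\end{theorem}
The kernels in (b) are not scheduled by an adversary. Each is a fixed function
of the learner's own parameters. The equilibrium remains locally stable, by
Theorem~\ref{thm:frozen}(a) applied to the linearization, so local analysis
cannot detect this failure.

\subsection{Which games tolerate any drift?}
The \emph{dependency graph} has an edge $k\to l$, for $k\ne l$, if $J_{kl}$ is
not identically zero. By a \emph{component} we mean a strongly connected
component of this graph. We call the game a \emph{layered potential game} if
each component $C$ has positive weights $(q_k)_{k\in C}$ with
\begin{equation}\label{eq:potential}
q_kJ_{kl}(u)=q_lJ_{lk}(u)^T\qquad\text{for all }k,l\in C\text{ and all }u .
\end{equation}
This says that the learners in $C$ play a weighted potential game when the other
outputs are held fixed \cite{MS96}. One-way influence between components is
unrestricted.

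\begin{theorem}\label{thm:potential}
Suppose that $\mu^*>0$. The following are equivalent.

(a) The outputs of gradient play converge for every dataset, all
well-conditioned architectures and almost every initialization.

(b) $\delta^*=1$.

(c) The game is a layered potential game.
\end{theorem}

\subsection{Further Remarks}
The tolerance can often be evaluated from the following bounds.

\begin{proposition}\label{prop:bounds}
Suppose that $\mu^*>0$. Then $\delta^*\le\inf\re\lambda/|\lambda|$, where
$\lambda$ ranges over the eigenvalues of all $J(u)$. Equality holds if every
$J(u)$ is normal. If $F$ is $\mu$-strongly monotone, then $\delta^*\ge\mu/L$.
\end{proposition}

{\bf Role of conditioning:} For a $\mu$-strongly monotone game, the direct
estimate with the quadratic Lyapunov function of the frozen system requires
$\delta<\mu/(L\sqrt\kappa)$, where $\kappa$ is the largest condition number of a
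reference kernel. The perturbation lemma of \cite{Panahi20} similarly compares
the change of the kernel with the slowest pole. Theorem~\ref{thm:drift} removes
this dependence on the spectrum.

{\bf Wide networks:} It suffices that \eqref{eq:drift} hold near the
initialization. Let $H^0=\diag(H_k^0)$. As long as \eqref{eq:drift} holds along
the trajectory, the proof gives \eqref{eq:exp}, and
$|\dot\theta|\le L\sqrt{2\|H^0\|}\,|f-f^*|$. So the parameters travel at most
$L\sqrt{2\|H^0\|}\,K|f(0)-f^*|/\gamma$, and \eqref{eq:drift} is needed only on a
ball of any larger radius.

{\bf Scope:} We make no claim on the boundaries $\mu^*=0$ and $\delta=\delta^*$.
The architectures in Theorem~\ref{thm:drift}(b) are built for the given game.
They show that no better guarantee follows from bounds on the kernels. A
particular standard network may still converge above the threshold.

\section{Analysis and Insights}
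We first recall the approach of \cite{Panahi20} in our notation. The learners
are the hidden units of one student with output weights $a$, and
$J=aa^T/m+\lambda I$, where $\lambda$ is the weight of the teacher's hints. With
frozen kernels, the error $e=f-f^*$ obeys $\dot e=-\diag(H_k)\bJ e$, where $\bJ$
applies $J$ to every sample. The behavior of $e$ is read from the poles of its
Laplace transform.

\subsection{Poles and Phases}
For a general coupling, a pole $s$ with mode $x$ satisfies
$sx_k=-H_k(\bJ x)_k$. Hence
\[
x_k^*(\bJ x)_k=-s\;x_k^*H_k^{-1}x_k\qquad\text{for every }k .
\]
The left side is a sum of numbers $\zeta_k$ over the samples. The kernel sets
its modulus but has no effect on its phase. For a sustained oscillation
$s=i\omega$ with $\omega>0$, all $m$ sums must lie on the negative imaginary
axis. A kernel of drift $\sin\alpha$ can turn the gradient by at most the angle
$\alpha$, measured in the geometry of $H_k^0$. This widens the axis to a sector
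of half-angle $\alpha$. Since samples can be added freely, the achievable sums
form a convex cone. A certificate is a hyperplane that separates this cone from
the sectors.

\subsection{From Poles to Nonlinear Dynamics}
Two further ideas turn this picture into proofs. A nonlinear game has no
transfer function. We therefore close the trajectory into a loop and extend the
loop harmonically to a disc, where \eqref{eq:cert} can be applied pointwise. For
the converse, an oscillating mode must be made attracting, although each kernel
depends only on its own learner's parameters. We add a small fast rotation that
locks the phases of the learners together.

Several ingredients have precedents. The separation argument for
Theorem~\ref{thm:frozen} follows \cite{BBP78}, and a single-population analogue
of that theorem appears in \cite{Hopkins99}. Frequency multipliers for monotone
nonlinearities go back to \cite{ZF68}, and their relation to potentials is
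studied in \cite{SK00}. The Hilbert transform is used in \cite{Chen20} to define
the phase of a nonlinear system. Our continuation step follows \cite{MR97}.
Failure caused by a curved parametrization first appeared in the spiral example
for temporal difference learning \cite{TVR97}, which \cite{BB20} relates to
irreversibility and conditioning. Finally, \cite{Ewerhart20} derives a local
weighted potential condition from the absence of discrete improvement cycles.

\section{Examples}
\subsection{Min-max training}
Let $\ell_1=-\ell_2$ be strongly convex in $u_1$ and strongly concave in $u_2$.
Then $\mu^*>0$ and $J_{21}^T=-J_{12}$, so \eqref{eq:potential} forces
$J_{12}\equiv0$. Thus \emph{every} such game in which the players interact has
an attracting cycle under some well-conditioned architectures. In particular,
the separability assumption of \cite{VFP21} cannot be dropped. For
$\ell_1=\frac12u_1^2+\omega u_1u_2-\frac12u_2^2$, the Jacobian is normal with
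eigenvalues $1\pm i\omega$, and
\[
\delta^*=(1+\omega^2)^{-1/2}=\mu/L .
\]

\subsection{Students that teach each other}
Let $W$ be an irreducible stochastic matrix with zero diagonal, and let
$\rho\in(0,1)$. Student $k$ fits the labels with weight $1-\rho$ and imitates
student $l$ with weight $\rho W_{kl}$, using square losses. Then $J=I-\rho W$.

Let $\pi$ be the stationary distribution. Since $W$ has norm one on
$\ell^2(\pi)$, the weights $p=\pi$ and $q=\pi\tan\alpha$ bound the left side of
\eqref{eq:cert} from below by $(1-\rho/\cos\alpha)\sum_k\pi_k|x_k|^2$. Hence
$\mu^*>0$ and
\[
\delta^*\ge\sqrt{1-\rho^2}.
\]
By Theorem~\ref{thm:potential}, $\delta^*=1$ exactly when $W$ is reversible. So
two students always converge under well-conditioned architectures. For three
students in a directed ring, Proposition~\ref{prop:bounds} gives
$\delta^*=(1+\rho/2)/\sqrt{1+\rho+\rho^2}<1$. For long rings, $\delta^*$ tends
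to $\sqrt{1-\rho^2}$. The coupling of \cite{Panahi20} is symmetric and positive
definite for $\lambda>0$, and has $\delta^*=1$.

\section{Proofs}
\subsection{Assumptions and Standard Facts}
We use only the two assumptions made in Section 2.
\begin{asp}
The losses are $C^2$ and $\|J(u)\|\le L$. In particular, each $J_{kk}(u)$ is
symmetric.
\end{asp}
\begin{asp}
The architectures are $C^2$ and satisfy \eqref{eq:drift}.
\end{asp}
Under these assumptions, $|\dot f|$ and $|\dot\theta|$ are at most a constant
times $1+|f|$, so solutions exist for all $t\ge0$. We also use three standard
facts.

{\bf (F1)} If real or complex vectors satisfy $g^*v>0$, then
$vv^*/(g^*v)+I-gg^*/|g|^2$ is positive definite and maps $g$ to $v$.

{\bf (F2)} Suppose that $0$ is a semisimple eigenvalue of $N$, with spectral
projector $\Pi$, and that all other eigenvalues of $N$ have positive real part.
Let $R_M\to R$ as $M\to\infty$. Then $\dim\ker N$ eigenvalues of $MN+R_M$
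converge to those of $\Pi R|_{\ker N}$, and the real parts of the others tend to
$+\infty$. This is first-order perturbation theory \cite[Ch.~II]{Kato}.

{\bf (F3)} Call a periodic orbit of a $C^1$ vector field a \emph{stable cycle}
if all its Floquet multipliers but one, counted with multiplicity, lie in the
open unit disc. A stable cycle attracts a neighborhood of itself. Every vector
field that is sufficiently $C^1$-close on a neighborhood of the orbit has a
stable cycle nearby \cite{HS74}.

\subsection{Proof of Theorem \ref{thm:frozen}}
(a) Choose $p>0$ and $\mu>0$ as in the definition of $\mu^*$. The map $PF$ is
continuous and strongly monotone, hence bijective. So there is a unique
equilibrium $f^*$. Write $e=f-f^*$ and $g=G(f)$. Integrating $J$ along segments
gives $\sum_kp_k\ip{e_k}{g_k}\ge\mu\sum_kp_k|e_k|^2$. In particular, for some
$c_0>0$,
\begin{equation}\label{eq:ge}
c_0|e|\le|g|\le L|e| .
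\end{equation}
The function $V=\sum_kp_k\ip{e_k}{(H_k^0)^{-1}e_k}$ satisfies
$\dot V=-2\sum_kp_k\ip{e_k}{g_k}\le-2\mu\lambda_{\min}(H^0)V$, which gives
\eqref{eq:exp}.

(b) Choose $\epsilon>0$ with $\mu^*<-\epsilon$. Let $S\subset\R^m$ be the convex
hull of the vectors $\big(\ip{a_k}{(Ja)_k}+\epsilon|a_k|^2\big)_k$, where
$|a|=1$ and $J$ lies in the closure of $\{J(u)\}$. The set $S$ is compact. If it
missed the nonpositive orthant, strict separation would give $p\ge0$ with
$\min_{s\in S}\ip ps>0$. A small perturbation makes $p$ positive, and then
$\mu^*\ge-\epsilon$, a contradiction.

So $S$ contains a nonpositive vector. By Carath\'eodory's theorem, it is a
convex combination of at most $m+1$ generators. Assign one sample to each, and
let $\bJ$ apply the corresponding matrix to each sample. We obtain a real
$x\ne0$ with $\ip{x_k}{(\bJ x)_k}\le-\epsilon|x_k|^2$ for every $k$. If
$x_k\neq0$, (F1) gives $H_k\succ0$ with $H_k(\bJ x)_k=-x_k$. If $x_k=0$, put
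$H_k=0$. Then $-\diag(H_k)\bJ$ has the eigenvalue $1$.

An eigenvalue with positive real part persists when we replace each zero kernel
by a small positive multiple of $I$, and the matrix of sample $j$ by a nearby
Jacobian $J(u^j)$. Take $y(j)=F(u^j)$ and $\Phi_k(\theta)=H_k^{1/2}\theta$. The
equilibrium $f^*(j)=u^j$ is then linearly unstable. \qed

\subsection{Proof of Theorem \ref{thm:drift}(a)}
For periodic functions, let $(\cdot,\cdot)$ and $\|\cdot\|$ denote the $L^2$
inner product and norm over one period. Let $\Lambda$ multiply the Fourier mode
$e^{i\omega t}$ by $|\omega|$. The first lemma expresses a certificate in the
time domain.

\begin{lemma}\label{lem:loop}
Suppose that $p,q$ satisfy \eqref{eq:cert}. Then every periodic Lipschitz path
$u(t)$ in $\R^d$ and every $y\in\R^d$ satisfy
\[
\big(\Lambda u,\,P(F(u)-y)\big)+\big(\dot u,\,Q(F(u)-y)\big)\ge0 .
\]
\end{lemma}
\begin{proof}
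Both terms are invariant under rescaling time, so let the period be $2\pi$. Both
are continuous in the Sobolev norm $\|u\|+\|\dot u\|$, so we may assume that $u$
is a trigonometric polynomial. Let $U$ be its harmonic extension to the unit
disc, with partial derivatives $U_1,U_2$. On the boundary, $\Lambda u$ is the
outward normal derivative of $U$. With $J=J(U)$, the theorems of Green and
Stokes give
\begin{align*}
\big(\Lambda u,P(F(u)-y)\big)&=\iint\ip{U_1}{PJU_1}+\ip{U_2}{PJU_2},\\
\big(\dot u,Q(F(u)-y)\big)&=\iint\ip{U_2}{QJU_1}-\ip{U_1}{QJU_2}.
\end{align*}
The sum of the two integrands is the left side of \eqref{eq:cert} at the point
$U$, with $x=U_2+iU_1$.
\end{proof}

By Theorem~\ref{thm:frozen}(a), we may assume $\delta=\sin\alpha>0$. As
$\delta<\delta^*$, there is a certificate for a larger angle. Fix one, so that
$q_k>p_k\tan\alpha$ for all $k$. Fix also the dataset and the reference kernels.

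For $s\in[0,\delta]$, an \emph{$s$-trajectory} is a solution on $[0,\infty)$ of
\[
\dot e_k=-H_k(t)\,G_k(f^*+e),
\]
where the $H_k(t)$ are any continuous symmetric matrices between $(1-s)H_k^0$
and $(1+s)H_k^0$. This class is invariant under forward time shifts. The error
of gradient play is a $\delta$-trajectory.

\begin{lemma}\label{lem:energy}
There is $K_0$, depending only on the game, $\delta$ and $H^0$, such that every
$\delta$-trajectory and every $T>0$ satisfy
\[
\int_0^T|e|^2\,dt\le K_0\big(|e(0)|^2+|e(T)|^2\big).
\]
\end{lemma}
\begin{proof}
Let $\beta=|e(0)|^2+|e(T)|^2$. Redefine $e$ on $[T,T+1]$ as the straight path
from $e(T)$ to $e(0)$, and extend it with period $T+1$. Along this loop, put
$v=-\dot e$, $g=G(f^*+e)$, and
\[
\hat v_k=(H_k^0)^{-1/2}v_k,\qquad \hat g_k=(H_k^0)^{1/2}g_k .
\]
On $[0,T]$, the drift bound gives $|\hat v_k-\hat g_k|\le|\hat g_k|\sin\alpha$.
On $[T,T+1]$, both vectors are $O(\sqrt\beta)$. Squaring and integrating, we get
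\begin{equation}\label{eq:sector}
\|\hat v_k\|^2+\cos^2\!\alpha\,\|\hat g_k\|^2\le2(v_k,g_k)+O(\beta).
\end{equation}
Here and below, the implied constants do not depend on $T$ or on the trajectory.

The function $v_k\cos\alpha+\Lambda e_k\sin\alpha$ is obtained from $v_k$ by
multiplying each Fourier mode by $e^{i\alpha\operatorname{sgn}\omega}$. This
operation preserves the $L^2$ norm and commutes with constant matrices.
Therefore
\[
2\cos\alpha\,\big(v_k\cos\alpha+\Lambda e_k\sin\alpha,\ g_k\big)
\le2\cos\alpha\,\|\hat v_k\|\,\|\hat g_k\|\le2(v_k,g_k)+O(\beta),
\]
where the last step uses \eqref{eq:sector}. Rearranging gives
\[
(\Lambda e_k,g_k)\le\tan\alpha\,(v_k,g_k)+O(\beta).
\]
On the other hand, Lemma~\ref{lem:loop}, summed over the samples, gives
$\sum_kq_k(v_k,g_k)\le\sum_kp_k(\Lambda e_k,g_k)$. Together these yield
\[
\sum_k(q_k-p_k\tan\alpha)\,(v_k,g_k)\le O(\beta).
\]
All coefficients are positive, and
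$(v_k,g_k)\ge(1-\delta)\lambda_{\min}(H^0)\int_0^T|g_k|^2dt-O(\beta)$. The claim
follows from \eqref{eq:ge}.
\end{proof}

Lemma~\ref{lem:energy} does not yet exclude growing solutions. We exclude them
by increasing $s$ in steps of a fixed size. Let $b=2\|H^0\|L$. This is a
Lipschitz constant for all the vector fields involved, and $|\dot e|\le b|e|$.

Suppose that all $s$-trajectories tend to zero, for some $s<\delta$. Letting
$T\to\infty$ in Lemma~\ref{lem:energy} gives $\int_r^\infty|e|^2\le K_0|e(r)|^2$
for every $r\ge0$. For $r\le t$, we then have
\[
|e(t)|^2\le \exp(2b)\int_t^{t+1}|e|^2\le \exp(2b)K_0|e(r)|^2 .
\]
Integrating over $r\in[0,t]$ gives $t|e(t)|^2\le \exp(2b)K_0^2|e(0)|^2$. Hence
$|e(T_0)|\le|e(0)|/4$ at time $T_0=16\exp(2b)K_0^2$, which does not depend
on $s$.

Now let $s<s'\le\min(s+\eta,\delta)$, and take an $s'$-trajectory with kernels
$H(t)$. The kernels $H^0+\frac{s}{s'}(H(t)-H^0)$ differ from $H(t)$ by at most
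$\eta\|H^0\|$ and define an $s$-trajectory with the same initial value. By
Gr\"onwall's inequality, the two trajectories differ at time $T_0$ by at most
$\eta\, bT_0\exp(2bT_0)|e(0)|$. Choose $\eta>0$, independently of $s$, so that
this is at most $|e(0)|/4$. Then every $s'$-trajectory satisfies
$|e(T_0)|\le|e(0)|/2$. By shift invariance, it decays exponentially.

All $0$-trajectories tend to zero by the proof of Theorem~\ref{thm:frozen}(a).
After finitely many steps we reach $s'=\delta$. This proves \eqref{eq:exp} with
$\gamma=(\ln2)/T_0$ and $K=2\exp(bT_0)$. \qed

\subsection{Proof of Theorem \ref{thm:drift}(b)}
A certificate \emph{for a set $C$ of learners} is defined by \eqref{eq:cert}
with weights indexed by $C$, with $x$ supported on $C$, and with $u$ ranging
over all of $\R^d$.

\begin{lemma}\label{lem:comp}
If every component has an $\alpha$-certificate, then so does the game.
\end{lemma}
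\begin{proof}
Add the components one at a time, in an order in which no learner depends on a
later component. Let $x'$ be the part of $x$ already covered and $x''$ the part
on the new component. Multiply the weights of the new component by $\epsilon$.
The left side of \eqref{eq:cert} is then at least
$c|x'|^2+\epsilon c|x''|^2-\epsilon c'|x'||x''|$ for constants $c,c'>0$. This is
positive definite for small $\epsilon$.
\end{proof}

Write $\delta=\sin\alpha$. A \emph{complex sample at $u$} is a pair of samples,
both with label $F(u)$. We regard the deviations of their two outputs from $u$
as the real and imaginary parts of a vector in $\C^d$. For a list of complex
samples at points $u^j$, the linearization $\bJ$ of $G$ at the equilibrium
applies $J(u^j)$ to sample $j$. It is complex linear.

\begin{lemma}\label{lem:mode}
There are a component $C$, a list of at most $m^2+2m$ complex samples, and a
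vector $x$ on these samples, supported on $C$, such that for every $k\in C$:

(i) $x_k^*(\bJ x)_k=-ir_ke^{i\varphi_k}$ with $r_k>0$ and $|\varphi_k|<\alpha$;

(ii) the vector $(\bJ x)_k$ and the vectors $i\bJ_{kl}x_l$, for the edges
$k\to l$ in $C$, are linearly independent over $\R$.
\end{lemma}
\begin{proof}
Choose $\alpha_0<\alpha$ with $\sin\alpha_0>\delta^*$. By Lemma~\ref{lem:comp},
some component $C$ has no $\alpha_0$-certificate. Let $\mathcal K\subset\C^C$ be
the convex cone generated by the vectors $(\zeta_k(u,x))_{k\in C}$ with $x$
supported on $C$. Let
\[
\mathcal O=\{\zeta\in\C^C:\ \im\zeta_k<0\ \text{ and }\
\re\zeta_k<|\im\zeta_k|\tan\alpha\ \text{ for all }k\}.
\]
This is an open convex cone. We claim that it meets $\mathcal K$.

Otherwise, there is $(p,q)\neq0$ such that $\sum_k(p_k\re\zeta_k+q_k\im\zeta_k)$
is nonnegative on $\mathcal K$ and nonpositive on $\mathcal O$. The closure of
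each factor of $\mathcal O$ contains $0$, $-1$ and $\tan\alpha-i$. Hence
$p_k\ge0$ and $q_k\ge p_k\tan\alpha$, and in particular $q\ne0$. Suppose that
$q_k>0$ and $q_l=0$ for an edge $k\to l$ in $C$. Then $p_l=0$. For $x$ supported
on $\{k,l\}$, the sum equals
\[
\re\big[(p_k-iq_k)\,x_k^*(J_{kk}(u)x_k+J_{kl}(u)x_l)\big].
\]
Where $J_{kl}(u)\ne0$, this is negative for suitable $x_k,x_l$, a contradiction.
By strong connectivity, all $q_k$ are therefore positive, and
$q_k>p_k\tan\alpha_0$. Adding to $p$ a small multiple of the weights that
witness $\mu^*>0$ produces an $\alpha_0$-certificate for $C$. This contradiction
proves the claim.

By Carath\'eodory's theorem, a point $\zeta\in\mathcal K\cap\mathcal O$ is a sum
of at most $2m$ generators. Use one complex sample for each. We now add samples
on which $x$ is supported on a single learner $k$. Such a sample changes only
$\zeta_k$. Since $J_{kk}\succ0$, it increases $\zeta_k$ by a positive real
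number of our choice.

First add one such sample for each $k\in C$, chosen so that
$|\re\zeta_k|<|\im\zeta_k|\tan\alpha$. This gives (i). Then, for each edge
$k\to l$ in $C$, add a sample supported on $l$ on which $J_{kl}(u)x_l\neq0$,
with $x_l$ small enough to preserve (i). The total is at most $2m+m+m(m-1)$
samples.

Consider a vanishing real combination of the vectors in (ii). On the sample
added for $k$, only $(\bJ x)_k$ is nonzero, so its coefficient is zero. On the
sample added for $k\to l$, only $i\bJ_{kl}x_l$ is nonzero among the remaining
vectors. This proves (ii).
\end{proof}

The next lemma builds an architecture around a given circular motion.

\begin{lemma}\label{lem:arch}
Let $\Omega$ be a real skew-symmetric matrix with $e^{2\pi\Omega}=I$, and
suppose that $t\mapsto e^{t\Omega}c$ embeds the circle $\R/2\pi\mathbb Z$. Put
$\tau=\Omega c$. Let $g\ne0$ make an angle $\varphi<\alpha$ with $-\tau$, and
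put $h=|\tau|^2/\ip{-\tau}{g}$. There is a matrix $A$, depending continuously on
$(\tau,g)$, that preserves $\operatorname{span}(\tau,g)$, is the identity on its
orthogonal complement, and satisfies
\[
A\tau=\tau,\qquad hA^Tg=-\tau .
\]
Moreover, for every symmetric $S$ with $S\tau=0$, there is a smooth
diffeomorphism $\Psi$ such that:

(i) $\Psi$ commutes with every $e^{t\Omega}$ and is the identity outside a
compact set;

(ii) $\Psi(c)=c$ and $D\Psi(c)=A$;

(iii) the Hessian of $h\ip{g}{\Psi}$ at $c$ is $S_0+S$, where $S_0$ does not
depend on $S$;

(iv) $(1-\delta)I\preceq D\Psi D\Psi^T\preceq(1+\delta)I$ everywhere.
\end{lemma}
\begin{proof}
Write $hg=-\tau+|\tau|\tan\varphi\;\nu$ with a unit vector $\nu\perp\tau$. Put
\[
w=\sin\varphi\,\frac{\tau}{|\tau|}+(\cos\varphi-1)\nu,\qquad A=I+w\nu^T .
\]
For $\varphi=0$ this gives $A=I$, whatever $\nu$ is. We have $A\tau=\tau$ and
$A\nu\perp g$, and hence $hA^Tg=-\tau$. The unit vectors $A\tau/|\tau|$ and
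$A\nu$ have inner product $\sin\varphi$. So the squared singular values of $A$
lie in $[1-\sin\varphi,1+\sin\varphi]$.

The same holds for $A_\chi=I+\chi w\nu^T$ with $\chi\in[0,1]$. Indeed, $A_\chi$
lies on the segment from $I$ to $A$. Its inverse is
$I-\frac{\chi}{1-\chi(1-\cos\varphi)}w\nu^T$, which lies on the segment from $I$
to $A^{-1}$. Both bounds now follow from convexity of the operator norm.

Points near the circle have unique smooth coordinates
$\theta=e^{t\Omega}(c+\xi)$ with $\xi\perp\tau$ small. For small $\eta>0$,
choose a smooth $\chi:[0,\infty)\to[0,1]$ that equals $1$ near $0$, vanishes on
$[\eta,\infty)$, and satisfies $|r\chi'(r)|\le\eta$. This is possible because
$\int_0^\eta dr/r=\infty$. Define
\[
\Psi(\theta)=\theta+\chi(|\xi|)\,e^{t\Omega}
\Big(\ip{\nu}{\xi}\,w+\frac{\ip{\xi}{S\xi}}{2h|g|^2}\,g\Big)
\]
near the circle, and $\Psi(\theta)=\theta$ elsewhere. At $c$, the derivative of
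$\xi$ with respect to $\theta$ is the orthogonal projector onto $\tau^\perp$.
Properties (i)--(iii) follow.

On the support of the cutoff,
$D\Psi=e^{t\Omega}A_{\chi(|\xi|)}e^{-t\Omega}+O(\eta)$, with a constant
independent of $\eta$. Since $\sin\varphi<\delta$, (iv) holds for small $\eta$.
Finally, a proper local diffeomorphism of Euclidean space is a diffeomorphism.
\end{proof}

Through $S$ we control only a symmetric matrix. The following lemma shows that,
combined with a rotation, this is enough to prescribe a left null vector.

\begin{lemma}\label{lem:fast}
Let $\Omega$ be skew-symmetric, and let $\ip\psi\tau=\ip{\psi}{\Omega\tau}=1$.
There is a matrix $N$ with skew-symmetric part $\Omega$ such that $N\tau=0$,
$N^T\psi=0$, the eigenvalue $0$ is simple, and all other eigenvalues have
positive real part.
\end{lemma}
\begin{proof}
The vectors $\tau,\psi$ are independent because $\tau\perp\Omega\tau$. There is
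a symmetric $\Sigma$ with $\Sigma\tau=-\Omega\tau$ and $\Sigma\psi=\Omega\psi$,
since the only compatibility condition,
$\ip{\psi}{-\Omega\tau}=\ip{\tau}{\Omega\psi}$, holds. Then $N_0=\Sigma+\Omega$
satisfies $N_0\tau=0$, $N_0^T\psi=0$ and $N_0\psi=2\Omega\psi$.

The vector $z=\psi-\tau/|\tau|^2$ is orthogonal to $\tau$, and
$\ip{z}{N_0z}=-2\ip{\tau}{\Omega\psi}/|\tau|^2=2/|\tau|^2$. So the compression
of $N_0$ to $E=\operatorname{span}(\tau,\psi)$ has one zero eigenvalue and one
positive eigenvalue. Add to $N_0$ a large multiple of the orthogonal projector
onto $E^\perp$. This preserves the skew-symmetric part and both null vectors. By
(F2), all eigenvalues but one then have positive real part.
\end{proof}

We now assemble the example. In Steps 1--3, we keep only the learners in $C$ and
replace $G$ by its linearization. Complex spaces are viewed as real spaces with
inner product $\re(a^*b)$.

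{\bf Step 1: a periodic orbit.}
Take $x$ from Lemma~\ref{lem:mode}. By (i) and (F1), there are Hermitian
$W_k\succ0$ with $W_k(\bJ x)_k=-ie^{i\varphi_k}x_k$. Append one more complex
sample at an arbitrary point. We call it the \emph{fast} sample and the others
the \emph{slow} samples. There are now at most $2(m+1)^2$ real samples.

Extend $W_k$ by the identity and $x_k$ by zero on the fast sample, and put
\[
B_{kl}=W_k^{1/2}\bJ_{kl}W_l^{1/2},\qquad \hat x_k=W_k^{-1/2}x_k .
\]
Then $(B\hat x)_k=-ie^{i\varphi_k}\hat x_k$. Let $\Omega^0$ multiply the slow
samples by $i$ and vanish on the fast one. Let $\Omega^1$ multiply the fast
sample by $i$ and vanish on the slow ones. Both commute with $B$.

Choose nonzero vectors $a_k$ supported on the fast sample. For a positive
integer $M$, put
\[
\Omega=\Omega^0+M\Omega^1,\qquad c=\hat x+a/M,\qquad
\tau=\Omega c=i\hat x+ia,\qquad g=Bc .
\]
The vector $\tau$ does not depend on $M$, and $g\to g^\infty=B\hat x$ as
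$M\to\infty$. The angle between $g_k^\infty$ and $-i\hat x_k$ is
$|\varphi_k|<\alpha$. Fix $a$ so small that the angle between $g_k^\infty$ and
$-\tau_k$ is also less than $\alpha$ for every $k$.

Since $\hat x_k\ne0$, the orbit of $c_k$ is an embedded circle. For large $M$,
Lemma~\ref{lem:arch} therefore applies to $(\Omega_k,c_k,g_k)$. It gives $h_k$,
$A_k$ and $\Psi_k$, with matrices $S_k$ still to be chosen. As $M\to\infty$,
$h_k$ and $A_k$ converge to some $h_k^\infty>0$ and some invertible
$A_k^\infty$. Consider the vector field
\begin{equation}\label{eq:X}
X_k(\vartheta)=-h_kD\Psi_k(\vartheta_k)^T\sum_{l\in C}B_{kl}\Psi_l(\vartheta_l).
\end{equation}
It commutes with $e^{t\Omega}$, and $X(c)=\tau$. Hence $e^{t\Omega}c$ is a
periodic orbit.

{\bf Step 2: its linearization.}
In the frame rotating with $e^{t\Omega}$, the variational equation has constant
coefficients. The monodromy matrix is $e^{-2\pi Z}$, where $Z=\Omega-DX(c)$.
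Differentiating $X(e^{t\Omega}c)=e^{t\Omega}\tau$ gives $Z\tau=0$. The blocks of
$Z$ are
\[
Z_{kl}=h_kA_k^TB_{kl}A_l\quad(l\ne k),\qquad
Z_{kk}=\Omega_k+h_kA_k^TB_{kk}A_k+S_{0,k}+S_k .
\]
The matrix $B_{kk}$ is symmetric. So $Z_{kk}$ always has skew-symmetric part
$\Omega_k$, and it always satisfies
\[
Z_{kk}\tau_k=\sigma_k:=-\sum_{l\ne k}Z_{kl}\tau_l .
\]
Two matrices with these two properties differ by a symmetric matrix that
annihilates $\tau_k$. Hence, by the choice of $S_k$, the block $Z_{kk}$ can be
made equal to \emph{any} matrix with these two properties.

{\bf Step 3: locking the phases.}
For each $k\in C$, the vectors
\[
\tau_k,\qquad\Omega_k^1\tau_k,\qquad
h_k^\infty(A_k^\infty)^TB_{kl}\tau_l\quad\text{for the edges $k\to l$ in $C$}
\]
are linearly independent. To see this, apply $(A_k^\infty)^{-T}$. The first
vector becomes $-h_k^\infty g_k^\infty$. The second equals $-a_k$, which is
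orthogonal to $\tau_k$ and to $g_k^\infty$, so it is unchanged. The others
become $h_k^\infty B_{kl}\tau_l$. On the slow samples, $a_k$ vanishes and the
remaining vectors are independent by Lemma~\ref{lem:mode}(ii). As $a_k\neq0$,
the claim follows.

We can therefore choose $\psi_k$, independent of $M$, with
\[
\ip{\psi_k}{\tau_k}=\ip{\psi_k}{\Omega^1_k\tau_k}=1,\qquad
\ip{\psi_k}{h_k^\infty(A_k^\infty)^TB_{kl}\tau_l}=-1
\quad\text{for each edge }k\to l\text{ in }C .
\]
Let $N_k$ be given by Lemma~\ref{lem:fast} for $(\Omega_k^1,\tau_k,\psi_k)$.
With $s_k=\sigma_k-\Omega_k^0\tau_k$, define
\[
R_{kk}=\Omega^0_k+\frac{s_k\tau_k^T+\tau_ks_k^T}{|\tau_k|^2}
-\frac{\ip{s_k}{\tau_k}}{|\tau_k|^4}\,\tau_k\tau_k^T,
\qquad R_{kl}=Z_{kl}\quad(l\neq k).
\]
Then $R_{kk}\tau_k=\sigma_k$, so $R\tau=0$. Also, $R$ converges to some
$R^\infty$ as $M\to\infty$. By Step 2, we may choose $S_k$ so that
$Z_{kk}=MN_k+R_{kk}$, that is, $Z=M\diag(N_k)+R$.

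By (F2), $|C|$ eigenvalues of $Z$ converge to those of the matrix
$\Gamma_{kl}=\ip{\psi_k}{R^\infty_{kl}\tau_l}$, and the real parts of the others
tend to $+\infty$. The matrix $\Gamma$ has zero row sums. Its off-diagonal
entries are $-1$ on edges and $0$ elsewhere. It is thus the Laplacian of a
strongly connected directed graph. By the Perron--Frobenius and Gershgorin
theorems, its eigenvalue $0$ is simple and its other eigenvalues have positive
real part.

Fix $M$ so large that all eigenvalues of $Z$ but one have positive real part.
Then $e^{t\Omega}c$ is a stable cycle of \eqref{eq:X}.

{\bf Step 4: the nonlinear game.}
Let $f^*$ be the equilibrium of the dataset constructed above. For $\epsilon>0$
and $k\in C$, define
\[
\Phi_k(\theta_k)=f_k^*+\epsilon\,W_k^{1/2}\,
\Psi_k\big(\sqrt{h_k}\,\theta_k/\epsilon\big).
\]
By Lemma~\ref{lem:arch}(iv), this architecture has drift at most $\delta$, with
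reference kernel $h_kW_k$. Give all other learners the identity architecture.

Hold the learners outside $C$ at $f^*$ for the moment. In the variables
$\vartheta_k=\sqrt{h_k}\,\theta_k/\epsilon$, gradient play is \eqref{eq:X} with
the map $z\mapsto\bJ z$ replaced by $z\mapsto G(f^*+\epsilon z)/\epsilon$. As
$\epsilon\to0$, the latter converges to the former in $C^1$ on compact sets. By
(F3), there is a stable cycle for small $\epsilon$.

Finally, let $U$ be the set of learners outside $C$ that are reachable from $C$
in the dependency graph. Both $U$ and $C\cup U$ evolve autonomously. The
learners in $U$ have the equilibrium $f_U^*$, which is linearly stable because
$\mu^*>0$. The variational equation of $C\cup U$ is block triangular. So the
cycle of $C$, together with $f_U^*$, is a stable cycle of $C\cup U$, and it
attracts an open set. The remaining learners have no influence on it and may be
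initialized arbitrarily. As the $\Phi_k$ are diffeomorphisms, the outputs along
the cycle are not constant. \qed

\subsection{Proof of Theorem \ref{thm:potential}}
Statements (a) and (b) are equivalent by Theorem~\ref{thm:drift}.

Assume (c), and take the weights $q$ of \eqref{eq:potential} on a component $C$.
Then $\sum_{k\in C}q_k\im\zeta_k=0$ for all $x$ supported on $C$. The weights
$p$ that witness $\mu^*>0$, together with a large multiple of $q$, form an
$\alpha$-certificate for $C$, for any given $\alpha$. Lemma~\ref{lem:comp} gives
$\delta^*=1$.

Assume (b), and fix a component $C$. Take certificates with $\alpha\to\pi/2$,
restrict them to $C$, and normalize them by $\sum_{k\in C}q_k=1$. Then
$p_k\le\cot\alpha\to0$. Along a subsequence, we obtain $q\ge0$, $q\neq0$, with
$\sum_{k\in C}q_k\im\zeta_k(u,x)\ge0$ for all $u$ and all $x$ supported on $C$.
Conjugating $x$ reverses the sign, so the sum vanishes identically. This is
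\eqref{eq:potential}. If $q_k>0$ and $k\to l$ is an edge in $C$, then
\eqref{eq:potential} forces $q_l>0$. By strong connectivity, all weights are
positive. \qed

\subsection{Proof of Proposition \ref{prop:bounds}}
Let $J(u)x=\lambda x$ with $x\ne0$. After conjugation, we may assume
$\im\lambda\le0$. Then $\zeta_k=\lambda|x_k|^2$, which shows that
$\re\lambda\ge\mu^*$. For an $\alpha$-certificate, the left side of
\eqref{eq:cert} is at most
$(\re\lambda-|\im\lambda|\tan\alpha)\sum_kp_k|x_k|^2$. This must be positive, so
$\sin\alpha<\re\lambda/|\lambda|$.

For the lower bounds, take $p_k=1$ and $q_k=\tan\alpha$. For a unit vector $x$,
the left side of \eqref{eq:cert} is $\re z+\tan\alpha\,\im z$, with
$z=x^*J(u)x$. If $J(u)$ is normal, $z$ is a convex combination of its
eigenvalues. The expression is then uniformly positive whenever
$\sin\alpha<\inf\re\lambda/|\lambda|$. If $F$ is $\mu$-strongly monotone, then
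$\re z\ge\mu$ and $|z|\le L$. The expression is then at least
$\mu-\tan\alpha\sqrt{L^2-\mu^2}$, which is positive when $\sin\alpha<\mu/L$.
\qed

\section{Conclusions}
Apart from two boundary cases, we have determined when gradient play converges
for all architectures of a given drift. One matrix inequality gives the answer.
It reduces to weighted monotonicity when the kernels are frozen, and to a
layered potential structure when they may move freely. Thus two classical
sufficient conditions for learning in games are the endpoints of a single exact
criterion. It remains to find the corresponding thresholds for specific network
families, and for discrete-time methods such as extragradient.

\end{document}
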